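# Size Lower Bounds for Shallow Read-Once Branching Programs: Random Codes and Multiclass Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

For $N$ classes, boosting $K$-valued hypotheses with advantage $\gamma$ in the square-root entropy gives a decision tree of size $N^{O((\log K)/\gamma)}$. For two classes, merging nodes into a branching program makes the size polynomial in $1/\gamma$. We show that for many classes, shallow read-once programs give no such saving in the worst case, however they are found. Below, $c_0>0$ is an absolute constant, $N$ is large, and $K$, $1/\gamma$ and the code length are at most $\exp(N^{c_0})$.

First, we draw $N$ random codewords and send one through a noisy channel with at most $K$ outputs and bias $\alpha\le 1/4$. With high probability, no read-once program of depth $N^{c_0}$ and size $N^{c_0(\log K)/\alpha^2}$ can decode the received word, or even tell it from pure noise. The program may be designed after the code is drawn, may be much larger than the code, and may choose its reading order adaptively. Second, for $\gamma\le 2^{-12}$, we obtain a boosting problem on which every accurate read-once program of depth $N^{c_0}$ has size $N^{\Omega((\log K)/\gamma)}$. Decision trees match both size exponents up to constant factors.

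## 1 Introduction

Kearns and Mansour [10] explained top-down decision tree learning as a form of boosting. Takimoto and Maruoka [18] extended their analysis to many classes, and Mansour and McAllester [12] extended it to multi-way branching. Hatano [9] sharpened both extensions. Suppose that for every distribution, some $K$-valued hypothesis removes a $\gamma$ fraction of the entropy of the class. For the square-root entropy on $N$ classes, Hatano's analysis gives a tree with constant error and size

$$N^{O((\log K)/\gamma)}.$$

This size is exponential in $1/\gamma$. For two classes, the cause is known to be the tree representation. Mansour and McAllester [13] merged nodes with similar class distributions and obtained a branching program of size polynomial in $1/\gamma$ and $\log(1/\varepsilon)$, where $\varepsilon$ is the error. (See also [11].)

For many classes, small depth is a main reason to use a tree, since it allows prediction in time logarithmic in $N$ [4]. One would like to keep this depth and also obtain the saving from merging. Daumé, Karampatziakis, Langford and Mineiro [5] observed that the known merging argument breaks down, because there are too many class distributions to cover. Their observation leaves open whether a small and shallow program always exists.

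We show that the answer is negative for read-once programs, that is, programs that evaluate no hypothesis twice on a path. The hard problem is the decoding of a random code. Let $N$ be large and put $W=\lfloor N^{1/200}\rfloor$.

<u>Our result for random codes (Theorem 3)</u>

Send a codeword of a random code with $N$ words and length $L\le e^W/K$ through the channel of Section 3, which has at most $K$ outputs and bias $\alpha\le1/4$. With high probability over the code, every read-once program of depth at most $W$ and size at most $W^{(\ln K)/(16\alpha^2)}$

(1) decodes with probability at most $1/W$, and

(2) distinguishes the received word from a uniform word with advantage at most $1/W$.

<u>Our result for boosting (Theorem 4)</u>

Let $\gamma\le2^{-12}$ and $\ln(K/\gamma)\le N^{1/300}$. There is an $N$-class problem such that

(1) hypotheses with at most $K$ values have advantage $\gamma$ in the square-root entropy, for every distribution, and

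(2) under one distribution, every read-once program of depth at most $W$ and error below $1-2/W$ has size $N^{\Omega((\log K)/\gamma)}$.

These statements concern the existence of programs, so they assume nothing about the learning algorithm. For $K=2$, the first also gives a memory bound in coding theory. A one-pass decoder for a random code with $k$ message bits and length at most $2^{k/200}$ needs $\Omega(k/\alpha^2)$ bits of memory, even after unlimited preprocessing of the code (Corollary 5). Up to a constant factor, it can do no better than to store enough raw bits to determine the message.

The difficulty is that the programs are too large for a counting argument. A union bound over programs of size $S$ needs more than $S$ codewords. Here $S$ can be an arbitrarily large power of $N$, so a program can contain many copies of the whole code.

The closest earlier results are the memory–sample lower bounds that began with Raz [16]. Garg, Kothari, Liu and Raz [7] extended them to noisy samples, and the optimal dependence on the noise was obtained recently [19, 20]. If one sample is regarded as the value of one hypothesis, these results yield a bound of our form for $K=2N$. They rely on each sample carrying a fresh random index, which the program must pay to remember. They do not cover binary hypotheses whose meanings are fixed and known to the designer. Indeed, a random *linear* code becomes easy when it is known in advance (Section 3.2).

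Decoding a random code is also the random instance of near neighbor search. There, the exponent $1/\alpha^2$ is known for hashing-based structures [1] and for a constant number of probes [1, 15]. Our model is incomparable with these: it allows arbitrary preprocessing and polynomially many steps, but reads each symbol once. Haramaty, Lee and Viola [8] and Forbes and Kelley [6] showed that bounded independence plus noise fools read-once tests, and [8] derived decoding lower bounds from this. Their distributions are explicit. Ours is not, but it needs only $S^{O(\alpha^2)}$ words for binary programs of size $S$, up to factors polynomial in the depth, the inverse error and $\log L$.

Our proof considers the probability of reaching a node as a function of the transmitted word. We introduce the *signature* of a node, a short list of rounded Gram matrices, and show that it nearly determines this function on average over all words. The use of principal subspaces layer by layer comes from the tensor-train decomposition [14]. Signatures let us use it when the reading order varies from path to path. We then pass from all words to the $N$ codewords by checking one transition at a time, as in the local consistency tests used in derandomization [3].

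We have not optimized the constants. Some restriction on depth is necessary, since a small program exists at depth $O((N\log N)/\gamma)$. We do not settle the depths in between, or programs that read a hypothesis many times.

## 2 Preliminaries

Let $X$ be a finite instance space and $f:X\to Y=\{1,\dots,N\}$ the target function. Let $H$ be a set of hypotheses $h:X\to R_h$ with $|R_h|\le K$. The *error* of a classifier under a distribution $D$ is the probability that it differs from $f$.

**Definition 1.** The *square-root entropy* of a probability vector $q$ is

$$G(q)=\sum_{y\ne y'}\sqrt{q_yq_{y'}},$$

where the sum is over ordered pairs. We write $H^G_D(f)$ for $G$ of the distribution of $f(x)$ under $D$. We write $H^G_D(f|h)$ for the expectation of $G$ of the distribution of $f(x)$ given $h(x)$.

For $N=2$ this is the function $2\sqrt{q_1q_2}$ of [10]. In general it has the three properties of a pseudo-entropy [18]: it is concave, it vanishes exactly at point masses, and $G(q)\ge1-\max_yq_y$. We do not normalize it. Its maximum is $N-1$.

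**Definition 2.** A hypothesis $h$ has *advantage* $\gamma$ for $D$ if $H^G_D(f|h)\le(1-\gamma)H^G_D(f)$. The set $H$ satisfies the *$\gamma$-weak hypothesis assumption* if, for every distribution over $X$, some $h\in H$ has advantage $\gamma$.

**Definition 3.** A *branching program* over $H$ is a rooted directed acyclic graph. Each internal node is labeled by some $h\in H$ and has one outgoing edge for each element of $R_h$. Each sink is labeled by a class. An instance follows the edges given by its hypothesis values and receives the label of its sink. The *size* is the number of nodes, and the *depth* is the length of the longest path. The program is *read-once* if no path from the root contains a hypothesis twice.

The following form of the tree bound also records the depth.

**Theorem 1 (cf. Hatano [9]).** Under the $\gamma$-weak hypothesis assumption, for every $D$ and $0<\varepsilon<1$, there is a read-once decision tree with error at most $\varepsilon$, depth at most $t=\lceil\gamma^{-1}\ln(N/\varepsilon)\rceil$, and size at most $2K(N/\varepsilon)^{(\ln K)/\gamma}$.

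*Proof.* In each of $t$ rounds, split every impure leaf by a hypothesis with advantage $\gamma$ at that leaf. A hypothesis already on the path is constant there, so it is never chosen. The conditional entropy falls to at most $N(1-\gamma)^t\le\varepsilon$, and it bounds the error of the majority labeling. The tree has at most $2K^t$ nodes. □

We use one standard estimate. It combines symmetrization, the contraction lemma, the invariance of Rademacher averages under convex hulls, and Massart's lemma [17, Chapter 26].

**Proposition 2.** Let $\mathcal F$ be a finite set of functions with values in $[-M,M]$, and let $\mathrm{aco}(\mathcal F)$ be the convex hull of $\mathcal F\cup-\mathcal F$. Let $\widehat{\mathbf E}$ denote the average over $N$ independent sample points. For every 1-Lipschitz $\omega:\mathbb R\to\mathbb R$, the nonnegative random variable

$$\sup_{g\in\mathrm{aco}(\mathcal F)}\big(\widehat{\mathbf E}\,\omega(g)-\mathbf E\,\omega(g)\big)$$

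has expectation at most $2M\sqrt{2\ln(2|\mathcal F|)/N}$.

## 3 Branching Programs for Many Classes

We first define the channel. Let $A=\{1,\dots,\lfloor K/2\rfloor\}$ and $Z=A\times\{-1,1\}$. An input is $x=(x_1,\dots,x_L)\in Z^L$, with $x_i=(a_i,b_i)$. Our hypotheses are the coordinates $h_i(x)=x_i$, each of which has at most $K$ values.

A *word* is an array $c=(c_{i,a})$ in $\mathcal C=\{-1,1\}^{\{1,\dots,L\}\times A}$. Sending $c$ through the channel of bias $\alpha$ produces independent coordinates with

$$P_c[x_i=(a,b)]=\frac{1+\alpha\,b\,c_{i,a}}{|Z|}.$$

For $K=2$ this is the binary symmetric channel with crossover probability $(1-\alpha)/2$. We write $P_0$ for the uniform distribution on $Z^L$, $\mathbf E_0$ for expectation under $P_0$, and $\mathbf E_c$ for the average over a uniform $c\in\mathcal C$. Note that $\mathbf E_cP_c=P_0$.

Our main theorem is the following. (It is proved in Section 4.)

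**Theorem 3.** Let $K\ge2$, $L\ge1$, $W\ge100$ and $N\ge W^{200}$ be integers with $KL\le e^W$, and let $0<\alpha\le1/4$. Fix any function $\varphi:\mathcal C\to[-1,1]$. Draw $c^1,\dots,c^N$ independently and uniformly from $\mathcal C$. With probability at least $1-1/W$, every read-once program $\Pi$ of depth at most $W$ and size at most

$$S=W^{(\ln K)/(16\alpha^2)}$$

satisfies both of the following.

1. $\displaystyle \frac1N\sum_{y}P_{c^y}[\Pi(x)=y]\le\frac1W$.

2. $\displaystyle \Big|\frac1N\sum_{y}\varphi(c^y)P_{c^y}[\Pi(x)=1]-\mathbf E_c\big[\varphi(c)P_c[\Pi(x)=1]\big]\Big|\le\frac1W$.

For $\varphi=1$, item 2 says that a noisy codeword looks uniform to $\Pi$. If $\varphi$ is a $\pm1$-valued target function, it is a generalization bound for programs run on noisy copies of uniform examples. Unlike Occam's razor, it applies when the program is much larger than the sample.

### 3.1 Our Analysis

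We now turn the code into a boosting problem. The weak hypothesis assumption must hold for all distributions, so we keep only the inputs on which one codeword wins by a margin.

**Theorem 4.** Let $K\ge2$, $0<\gamma\le2^{-12}$, $N\ge100^{200}$ and $W=\lfloor N^{1/200}\rfloor$. Let $L$ be an integer with $(\ln N)/\gamma\le L\le e^W/K$. There are a target $f:X\to\{1,\dots,N\}$, a distribution $D$, and hypotheses $h_1,\dots,h_L$ with at most $K$ values each, such that the following hold.

1. For every distribution over $X$, at least $\gamma L$ of the hypotheses have advantage $\gamma$.

2. Every read-once program of depth at most $W$ and size at most $W^{2^{-12}(\ln K)/\gamma}$ has error at least $1-2/W$ under $D$.

*Proof.* Put $\alpha=16\sqrt\gamma\le1/4$ and $n=L|A|$, and draw a random code. By Hoeffding's inequality, the probability that two distinct codewords have inner product above $n/2$ is at most $N^2e^{-n/8}<1/2$. So we can fix a code that has no such pair and satisfies item 1 of Theorem 3.

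Let $X_y$ be the set of $x\in Z^L$ such that

$$\frac1L\sum_{i=1}^Lb_i\big(c^y_{i,a_i}-c^{y'}_{i,a_i}\big)\ge\frac\alpha4\qquad\text{for all }y'\ne y. \tag{1}$$

These sets are disjoint. Let $X$ be their union, and let $f=y$ on $X_y$.

Under $P_{c^y}$, the left side of (1) is an average of independent terms in $[-2,2]$, and its mean is at least $\alpha/2$. Hence

$$P_{c^y}[x\notin X_y]\le Ne^{-L\alpha^2/128}=Ne^{-2\gamma L}\le1/N.$$

Define $D$ by choosing $y$ uniformly and drawing $x$ from $P_{c^y}$ conditioned on $X_y$. Since $16\alpha^2=2^{12}\gamma$, Theorem 3 shows that a program as in item 2 is correct with probability at most $1/W+1/N\le2/W$.

For item 1, take any distribution $D'$ over $X$. Let $q_y$ be the probability of class $y$, and let $p_{i,y}$ be the distribution of $x_i$ given that class. We omit classes of probability zero. Then

$$H^G_{D'}(f|h_i)=\sum_{y\ne y'}\sqrt{q_yq_{y'}}\sum_{z\in Z}\sqrt{p_{i,y}(z)p_{i,y'}(z)}.$$

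Fix $y\ne y'$, and let $\theta_i$ be the total variation distance between $p_{i,y}$ and $p_{i,y'}$. The left side of (1) is at least $\alpha/4$ on $X_y$ and at most $-\alpha/4$ on $X_{y'}$. The two conditional means of its $i$th term differ by at most $4\theta_i$. Thus the average of the $\theta_i$ is at least $\alpha/8$.

By the Cauchy–Schwarz inequality, the inner sum above is at most $\sqrt{1-\theta_i^2}\le1-\theta_i^2/2$. Its average over $i$ is therefore at most $1-\alpha^2/128=1-2\gamma$. It follows that

$$\frac1L\sum_iH^G_{D'}(f|h_i)\le(1-2\gamma)H^G_{D'}(f).$$

Every term is nonnegative, so at least $\gamma L$ of the terms are at most $(1-\gamma)H^G_{D'}(f)$. □

When $1/\gamma=N^{o(1)}$ and $\varepsilon$ is constant, the tree of Theorem 1 has depth below $W$ for large $N$. Thus, for such $\gamma$ in the range of Theorem 4, the worst-case size of read-once programs of depth at most $W$ is $N^{\Theta((\log K)/\gamma)}$.

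By item 1, a weak learner can answer its first $\lfloor\gamma L\rfloor$ calls with distinct hypotheses. Suppose that a booster makes no more calls than this and places each answer at one node, as the boosters of [11, 13] do, or on one level. Then its output is automatically read-once.

Next we state the consequence for decoding. A *one-pass decoder with $m$ bits of memory* has $2^m$ memory states, updates its state after each received bit, and outputs a function of its last state. The update rules may depend arbitrarily on the position and on the code.

**Corollary 5.** Let $k\ge1400$, $W=\lfloor2^{k/200}\rfloor$, $L\le W$ and $0<\alpha\le1/4$. With probability at least $1-1/W$, a random binary code with $2^k$ words and length $L$ has the following property. Every one-pass decoder that recovers a uniform message with probability at least $1/2$, over the binary symmetric channel of bias $\alpha$, has

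$$m>\frac{\ln W}{32\alpha^2}=\Omega(k/\alpha^2).$$

*Proof.* The decoder is a read-once program of depth $L$ and size at most $(W+1)2^m$. It must be able to output half of the messages, so $2^m\ge2^{k-1}\ge W+1$. Theorem 3 with $K=2$ now gives $2^{2m}>W^{(\ln2)/(16\alpha^2)}$. □

### 3.2 Limits of the Bounds

Let $t=\lceil16\alpha^{-2}\ln N\rceil$. Say that $y$ *passes* on a block of $t$ coordinates if the sum of $b_ic^y_{i,a_i}$ over the block is at least $\alpha t/2$. By Hoeffding's inequality, $y$ fails under $P_{c^y}$ with probability at most $N^{-2}$, and passes under $P_0$ with probability at most $N^{-2}$.

*The size exponent.* If $L\ge t$, a complete tree on one block can apply all $N$ tests. It has size $N^{O((\log K)/\alpha^2)}$ and distinguishes every code from uniform noise. It also decodes a random code with expected error at most $1/N$.

*The depth.* If $L\ge Nt$, a program can test the classes in turn on disjoint blocks, keeping only a counter. It is read-once, has depth $Nt$ and size $O(Nt^2)$, and satisfies the same error bound.

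*The code.* Corollary 5 fails for random linear codes. Fix $\alpha$, let $k\to\infty$, and let the $W$ code bits be random parities of the message. Divide the positions into $k^2$ nearly equal blocks. The sums of distinct 400-element sets of parities in a block are uniform and pairwise independent, and there are $2^{2k-o(k)}$ of them. By Chebyshev's inequality, with high probability every block expresses every message bit as such a sum. A majority vote over $k$ blocks for each message bit then decodes with $k+O(\log k)$ bits of memory.

## 4 Read-Once Programs on Random Codes

In this section we prove Theorem 3. We fix $K,L,W,\alpha$ and $S$ as there. A *program* always means a read-once program of depth at most $W$ and size at most $S$.

We index the $n=L|A|$ entries of a word by $\nu=(i,a)$ and call them *variables*. A function $g$ on $\mathcal C$ is a multilinear polynomial $\sum_I\hat g(I)c_I$, where $c_I=\prod_{\nu\in I}c_\nu$. We use the norm $\|g\|^2=\mathbf E_c[g(c)^2]=\sum_I\hat g(I)^2$ and its inner product.

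The *likelihood* of a nonempty set $U\subseteq Z^L$ is

$$\lambda_U(c)=\frac{P_c(U)}{P_0(U)}=\mathbf E_0\Big[\prod_{i=1}^L(1+\alpha b_ic_{i,a_i})\,\Big|\,x\in U\Big].$$

It is nonnegative and has mean 1. The following hypercontractive estimate is where the exponent $(\ln K)/\alpha^2$ enters. (See the Appendix for the proof.)

**Lemma 6.** There is an even integer $p\ge2$ with $S^{1/p}\le W$ such that, for every nonempty $U$,

$$\sum_I4^{|I|}\,\hat\lambda_U(I)^2\le P_0(U)^{-2/p}.$$

Attach a loop to each sink of a program, so that an input determines a walk $v_0,\dots,v_W$. If step $j$ reads $x_i=(a,b)$, let $\psi_j$ be the polynomial $b\,c_{i,a}$. If it follows a loop, let $\psi_j=0$. Put $\ell_j=1+\alpha\psi_j$.

No coordinate is read twice, so the walk is a Markov chain under $P_0$ and under each $P_c$. The probability of the edge taken at step $j$ is $\ell_j(c)$ times as large under $P_c$ as under $P_0$. A *state* is a pair $(j,v)$ with $P_0[v_j=v]>0$. The likelihood of the event $v_j=v$ is

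$$\lambda_{j,v}=\mathbf E_0[\ell_1\cdots\ell_j\mid v_j=v].$$

The next theorem says that one small family approximates the likelihoods of all programs. (The proof is in Section 4.2.)

**Theorem 7.** There is a set $\mathcal N$ of at most $\exp(W^{163})$ functions from $\mathcal C$ to $[0,W^{11}]$, depending only on $K,L,W,\alpha$, with the following property. For every program, we can assign a function $\rho_{j,v}\in\mathcal N$ to each state so that $\rho_{0,v_0}=1$ and, for every $j$,

$$\sum_vP_0[v_j=v]\;\mathbf E_c\big|\lambda_{j,v}(c)-\rho_{j,v}(c)\big|\le5W^{-3}.$$

### 4.1 Our Analysis

Theorem 7 gives an approximation on average over all words. A program designed for the code might concentrate all of the approximation error on the codewords. To exclude this, we measure the error of one transition at a time. That error can be written in terms of $\mathcal N$, without the true likelihoods.

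*Proof of Theorem 3.* Let $\widehat{\mathbf E}$ be the average over $c^1,\dots,c^N$. Let $\mathcal F$ consist of the functions $2\rho\ell$, where $\rho\in\mathcal N$ and $\ell$ is $1$ or $1\pm\alpha c_\nu$. They are bounded by $4W^{11}$, and $2\ln(2|\mathcal F|)\le W^{164}$. Put

$$\Theta=\sup_{g\in\mathrm{aco}(\mathcal F)}\big(\widehat{\mathbf E}|g|-\mathbf E_c|g|\big),\qquad \Theta'=\max_{\rho\in\mathcal N}\big|\widehat{\mathbf E}[\varphi\rho]-\mathbf E_c[\varphi\rho]\big|.$$

By Proposition 2 and $N\ge W^{200}$, their expectations are at most $8W^{-7}$ and $2W^{-7}$. By Markov's inequality, $\Theta+\Theta'\le W^{-3}$ with probability at least $1-1/W$. Fix a code with this property, and then take any program.

For a word $c$, let $M_c$ be the transition matrix of the walk under $P_c$, and let $\mu^c_j$ be the distribution of $v_j$. Define its approximation by $\pi^c_j(v)=P_0[v_j=v]\rho_{j,v}(c)$, taken to be zero if $(j,v)$ is not a state. Theorem 7 says that

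$$\mathbf E_c\|\mu^c_j-\pi^c_j\|_1\le5W^{-3}. \tag{2}$$

Let $\delta_j(c)=\|\pi^c_j-\pi^c_{j-1}M_c\|_1$. We have $\mu^c_j=\mu^c_{j-1}M_c$, and a stochastic matrix does not increase the $\ell_1$ norm. So (2) gives $\mathbf E_c\delta_j\le10W^{-3}$. On the other hand,

$$\delta_j(c)=\sum_vP_0[v_j=v]\;\Big|\rho_{j,v}(c)-\mathbf E_0\big[\rho_{j-1,v_{j-1}}(c)\,\ell_j(c)\mid v_j=v\big]\Big|.$$

Each function inside the absolute value belongs to $\mathrm{aco}(\mathcal F)$. Hence $\widehat{\mathbf E}\delta_j\le\mathbf E_c\delta_j+\Theta\le11W^{-3}$.

For every word $c$, we have $\mu^c_0=\pi^c_0$ and

$$\|\mu^c_j-\pi^c_j\|_1\le\|\mu^c_{j-1}-\pi^c_{j-1}\|_1+\delta_j(c).$$

Summing over $j$ and averaging over the code, we obtain

$$\widehat{\mathbf E}\|\mu^c_W-\pi^c_W\|_1\le11W^{-2}. \tag{3}$$

Let $V_y$ be the set of sinks labeled $y$. By (3), the probability of correct decoding is at most

$$11W^{-2}+\frac1N\sum_y\sum_{v\in V_y}\pi_W^{c^y}(v)\le11W^{-2}+\frac{W^{11}}N\le\frac1W.$$

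This proves item 1.

For item 2, replace $P_c[\Pi(x)=1]$ by $\sum_{v\in V_1}\pi^c_W(v)$ in both averages. By (3) and (2), they change by at most $11W^{-2}$ and $5W^{-3}$. The new averages differ by at most $\Theta'\le W^{-3}$. The total is at most $1/W$. □

### 4.2 Signatures

It remains to prove Theorem 7. We use the parameters

$$B=W^4,\qquad r=W^{40},\qquad d=\lceil7\log_2W\rceil,\qquad \tau=B\sqrt{d/r}.$$

Let $\mathcal A$ be the space of multilinear polynomials of degree at most $d$, and let $\bar g\in\mathcal A$ be the part of $g$ of degree at most $d$. Define a bilinear product on $\mathcal A$ by

$$c_I\diamond c_J=\begin{cases}c_{I\cup J}&\text{if }I\cap J=\emptyset\text{ and }|I\cup J|\le d,\\0&\text{otherwise.}\end{cases}$$

This product is associative and commutative. Let $\partial_\nu$ be the adjoint of the map $g\mapsto g\diamond c_\nu$. Then, for $\phi\in\mathcal A$,

$$\sum_\nu\|\partial_\nu\phi\|^2=\sum_I|I|\,\hat\phi(I)^2\le d\|\phi\|^2. \tag{4}$$

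The *weak norm* of a random element $V$ of $\mathcal A$ is

$$\|V\|_w=\max_{\|\phi\|=1}\big(\mathbf E\langle V,\phi\rangle^2\big)^{1/2}.$$

It satisfies the triangle inequality, and conditional expectation does not increase it. We give $\mathcal A\otimes\mathcal A$ its Euclidean norm.

**Lemma 8.** For any jointly distributed random elements $V,F$ of $\mathcal A$,

$$\|\mathbf E[V\diamond F]\|\le2^{d/2}\|\mathbf E[V\otimes F]\|\qquad\text{and}\qquad\|\mathbf E[V\otimes F]\|\le\|V\|_w\big(\mathbf E\|F\|^2\big)^{1/2}.$$

*Proof.* Each coefficient of $\mathbf E[V\diamond F]$ is a sum of at most $2^d$ coefficients of $\mathbf E[V\otimes F]$, and none of the latter is used twice. The Cauchy–Schwarz inequality gives the first claim. It also gives $\|\mathbf E[\hat F(I)V]\|^2\le\|V\|_w^2\,\mathbf E[\hat F(I)^2]$ for each $I$. Summing over $I$ gives the second claim. □

Call a state $(t,v)$ with $t\ge1$ *heavy* if $P_0[v_t=v]\ge1/(W^3S)$. Fix a heavy state of some program, and let $\lambda$ be its likelihood. From now on, $\mathbf E$ and $\|\cdot\|_w$ refer to the walk under $P_0$ conditioned on $v_t=v$. For $0\le j\le t$, define the *past* and the *future* at time $j$ by

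$$\Lambda_j=\mathbf E[\ell_1\diamond\cdots\diamond\ell_j\mid v_j],\qquad F_j=\mathbf E[\ell_{j+1}\diamond\cdots\diamond\ell_t\mid v_j].$$

**Lemma 9.** We have $\Lambda_0=F_t=1$ and $\Lambda_t=F_0=\bar\lambda$. Moreover,

1. $\Lambda_j=\mathbf E[\Lambda_{j-1}\diamond\ell_j\mid v_j]$ and $F_{j-1}=\mathbf E[\ell_j\diamond F_j\mid v_{j-1}]$ for $1\le j\le t$,

2. $\mathbf E\|\Lambda_j\|^2\le B^2$ and $\mathbf E\|F_j\|^2\le B^2$ for $0\le j\le t$, and

3. $\|\lambda\|\le B$ and $\|\lambda-\bar\lambda\|\le W^{-3}$.

*Proof.* Given $v_j$, the parts of the walk before and after time $j$ are independent. This remains true after conditioning on $v_t=v$, and that conditioning does not change the law of the earlier part given $v_j$. Item 1 follows.

The variables on a path are distinct, so the $\diamond$-product of its factors is the truncation of their ordinary product. Thus, when $v_j=u$, we have $\Lambda_j=\bar\lambda_{j,u}$ and $F_j=\bar\lambda_{U(u)}$. Here $U(u)$ is the set of inputs that lead from $u$ to $v$ in $t-j$ steps. This gives the values at $j=0$ and $j=t$.

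Put $\sigma=P_0[v_t=v]$ and $\sigma_j(u)=P_0[v_j=u]$. The conditional probability of $v_j=u$ is $\sigma_j(u)P_0(U(u))/\sigma$. Therefore

$$\mathbf E\Big[\frac1{\sigma_j(v_j)}\Big]\le\frac S\sigma,\qquad\mathbf E\Big[\frac1{P_0(U(v_j))}\Big]\le\frac1\sigma.$$

By Lemma 6 and Jensen's inequality, both expectations in item 2 are at most $(S/\sigma)^{2/p}\le(S^2W^3)^{2/p}\le W^7\le B^2$. Lemma 6 also gives $\|\lambda\|\le\sigma^{-1/p}\le B$ and $\|\lambda-\bar\lambda\|\le2^{-d}B\le W^{-3}$. □

We now keep $r$ directions at each time. Let $u_{j,1},\dots,u_{j,r}$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\mathbf E[\Lambda_j\Lambda_j^{\mathsf T}]$. If $\dim\mathcal A<r$, pad the list with zero vectors. We choose $u_{0,1}=1$ and $u_{t,1}=\bar\lambda/\|\bar\lambda\|$. The latter is defined because $\bar\lambda$ has constant term 1. Write

$$\Lambda_j=\sum_{k=1}^r\xi_{j,k}u_{j,k}+R_j,\qquad\xi_{j,k}=\langle\Lambda_j,u_{j,k}\rangle.$$

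We also keep at most $r$ variables at each step. The *weight* of $\nu$ at step $j\ge1$ is $\mathbf E\big[\|\Lambda_{j-1}\|^2\,\mathbf 1[\psi_j=\pm c_\nu]\big]$. The weights sum to at most $B^2$. Let $I_j$ be the set of variables of weight greater than $B^2/r$, so that $|I_j|\le r$. Let $\psi_j^{\rm in}=\psi_j$ if the variable of $\psi_j$ is in $I_j$, and let $\psi_j^{\rm in}=0$ otherwise. Put $\psi_j^{\rm out}=\psi_j-\psi_j^{\rm in}$.

The discarded parts need not have small norm, but they have small weak norm.

**Lemma 10.** We have $\|R_j\|_w\le\tau$ and $\|R_{j-1}\diamond\psi^{\rm in}_j\|_w\le\tau$. If a random element $V$ always satisfies $\|V\|\le\|\Lambda_{j-1}\|$, then $\|V\diamond\psi^{\rm out}_j\|_w\le\tau$.

*Proof.* The matrix $\mathbf E[\Lambda_j\Lambda_j^{\mathsf T}]$ has trace at most $B^2$. So its discarded eigenvalues are at most $B^2/r$, and $\|R_j\|_w^2\le B^2/r$. For a unit vector $\phi$, inequality (4) then gives

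$$\mathbf E\langle R_{j-1}\diamond\psi^{\rm in}_j,\phi\rangle^2\le\sum_\nu\mathbf E\langle R_{j-1},\partial_\nu\phi\rangle^2\le\frac{dB^2}r$$

and

$$\mathbf E\langle V\diamond\psi^{\rm out}_j,\phi\rangle^2\le\sum_{\nu\notin I_j}\mathbf E\big[\|V\|^2\,\mathbf 1[\psi_j=\pm c_\nu]\big]\,\|\partial_\nu\phi\|^2\le\frac{dB^2}r.\qquad\square$$

For each $j\ge1$, the *$j$th list* consists of the following vectors, in a fixed order:

$$u_{j,k},\qquad u_{j-1,k},\qquad u_{j-1,k}\diamond c_\nu\qquad(1\le k\le r,\ \nu\in I_j).$$

It has at most $3r^2$ members, each of norm at most 1.

**Definition 4.** The *signature* of the heavy state consists of $t$, the sets $I_1,\dots,I_t$, the number $\|\bar\lambda\|$, and the Gram matrices of the $t$ lists. All real numbers are rounded down to multiples of $r^{-2}$.

The next lemma is the key step. We do not try to compute $\lambda$ from its signature, since errors could grow at each step of such a computation. Instead, we insert the vectors of a second program into the first program. The errors are then propagated by the true futures $F_j$, which Lemma 9 controls.

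**Lemma 11.** If two heavy states, possibly of different programs, have the same signature, then their likelihoods satisfy $\|\lambda-\lambda'\|\le3W^{-3}$.

*Proof.* All random variables below belong to the first program. From the second we use only its vectors $u'_{j,k}$. Define

$$g_j=\sum_k\xi_{j,k}u'_{j,k}.$$

This is a function of $v_j$, and $\|g_j\|\le\|\Lambda_j\|$. We have $g_0=1$ and $g_t=\|\bar\lambda\|\,\bar\lambda'/\|\bar\lambda'\|$. In particular, $\|g_t-\bar\lambda'\|\le r^{-2}$.

By Lemma 9, the successive differences of $\mathbf E[g_j\diamond F_j]$ give

$$g_t-\bar\lambda=\sum_{j=1}^t\mathbf E\big[(g_j-g_{j-1}\diamond\ell_j)\diamond F_j\big]. \tag{5}$$

Fix $j$. Since $F_j$ is a function of $v_j$, the $j$th term equals

$$\mathbf E[\Delta'\diamond F_j]-\alpha\,\mathbf E\big[(g_{j-1}\diamond\psi^{\rm out}_j)\diamond F_j\big], \tag{6}$$

where

$$\Delta'=g_j-\mathbf E\big[g_{j-1}\diamond(1+\alpha\psi^{\rm in}_j)\mid v_j\big].$$

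Let $(w_e)$ and $(w'_e)$ be the $j$th lists of the two states. Then $\Delta'=\sum_e\eta_ew'_e$, where the coefficients of $u'_{j,k}$, $u'_{j-1,k}$ and $u'_{j-1,k}\diamond c_\nu$ are, respectively,

$$\xi_{j,k},\qquad-\mathbf E[\xi_{j-1,k}\mid v_j],\qquad-\alpha\,\mathbf E\big[\xi_{j-1,k}\langle\psi_j,c_\nu\rangle\mid v_j\big].$$

Hence $\|\eta\|_1\le\sqrt r\,\|\Lambda_j\|+2\sqrt r\,\mathbf E\big[\|\Lambda_{j-1}\|\mid v_j\big]$, and so $(\mathbf E\|\eta\|_1^2)^{1/2}\le3\sqrt r\,B$.

Let $\Delta=\sum_e\eta_ew_e$ be the same combination of the first program's own vectors. By the recurrence for $\Lambda_j$,

$$\begin{aligned}\Delta&=(\Lambda_j-R_j)-\mathbf E\big[(\Lambda_{j-1}-R_{j-1})\diamond(1+\alpha\psi^{\rm in}_j)\mid v_j\big]\\&=-R_j+\mathbf E\big[R_{j-1}+\alpha R_{j-1}\diamond\psi^{\rm in}_j+\alpha\Lambda_{j-1}\diamond\psi^{\rm out}_j\mid v_j\big].\end{aligned}$$

Lemma 10 gives $\|\Delta\|_w\le4\tau$. Lemmas 8 and 9 then give $\|\mathbf E[\Delta\otimes F_j]\|\le4\tau B$.

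We transfer this bound to $\Delta'$. Put $z_e=\mathbf E[\eta_eF_j]$. Then

$$\|\mathbf E[\Delta\otimes F_j]\|^2=\sum_{e,e'}\langle w_e,w_{e'}\rangle\langle z_e,z_{e'}\rangle.$$

The same identity holds for $\Delta'$, with the primed list and the same $z_e$. Corresponding entries of the two Gram matrices differ by at most $r^{-2}$. Also, $\sum_e\|z_e\|\le\mathbf E\big[\|\eta\|_1\|F_j\|\big]\le3\sqrt r\,B^2$. Consequently,

$$\|\mathbf E[\Delta'\otimes F_j]\|^2\le16\tau^2B^2+\frac{9B^4}r\le25\tau^2B^2.$$

By Lemma 8, the first term of (6) has norm at most $5\cdot2^{d/2}\tau B$. By Lemmas 8 and 10, the second has norm at most $2^{d/2}\tau B$. Since $\sqrt d\le2^{d/2}$ and $2^d\le2W^7$, these bounds sum to at most $6\cdot2^dB^2/\sqrt r\le12W^{-5}$.

The sum (5) has at most $W$ terms. Therefore $\|\bar\lambda-\bar\lambda'\|\le12W^{-4}+r^{-2}\le W^{-3}$. Item 3 of Lemma 9, applied to both states, completes the proof. □

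*Proof of Theorem 7.* The number of signatures is at most

$$W\,(Br^2+1)\Big[(n+1)^r\,(2r^2+1)^{9r^4}\Big]^W.$$

Since $n+1\le KL\le e^W$ and $W\ge100$, its logarithm is at most

$$86\ln W+W^{42}+729\,W^{161}\ln W\le W^{163}/2.$$

For each signature that occurs, choose one heavy state of one program with that signature. If its likelihood is $\lambda'$, put $\min(\lambda',W^{11})$ into $\mathcal N$. Also include the constants 0 and 1. Then $|\mathcal N|\le\exp(W^{163})$.

Now take any program, and assign the constant 1 to its initial state. To a heavy state with likelihood $\lambda$, assign the function $\rho=\min(\lambda',W^{11})$ chosen for its signature. By Lemmas 11 and 9,

$$\mathbf E_c|\lambda-\rho|\le\|\lambda-\lambda'\|+\frac{\|\lambda'\|^2}{W^{11}}\le4W^{-3}.$$

Assign 0 to every other state. Such a state has error $\mathbf E_c\lambda_{j,v}=1$. At each time there are at most $S$ of them, so their total probability under $P_0$ is at most $W^{-3}$. The weighted error is thus at most $5W^{-3}$. □

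## 5 Appendix

*Proof of Lemma 6.* We follow the even-moment proof of Bonami's inequality [2]. Put $\beta=2\alpha$, and let $p$ be the largest even integer with $p\beta^2\le\ln(1+|A|)$. Since $\beta\le1/2$, we have $p\ge2$. Since $1+|A|\ge\sqrt K$,

$$p\ge\frac{\ln(1+|A|)}{2\beta^2}\ge\frac{\ln K}{16\alpha^2}.$$

Thus $S^{1/p}\le W$.

For a function $\phi$ on $\mathcal C$, define a function on $Z^L$ by

$$(T\phi)(x)=\mathbf E_c\Big[\phi(c)\prod_{i=1}^L(1+\beta b_ic_{i,a_i})\Big].$$

We claim that $\|T\phi\|_{L^p(P_0)}\le\|\phi\|$.

Suppose first that $L=1$. Then $(T\phi)(a,b)=u_0+\beta bu_a$, where $u_0$ and the $u_a$ are the constant and linear coefficients of $\phi$. Put $s=\sum_{a\in A}u_a^2$. For $1\le k\le p/2$,

$$\beta^{2k}\binom p{2k}\Big/\binom{p/2}k=\beta^{2k}\,\frac{(p-1)(p-3)\cdots(p-2k+1)}{1\cdot3\cdots(2k-1)}\le\frac{(p\beta^2)^k}{k!}\le e^{p\beta^2}-1\le|A|.$$

Odd powers of $b$ have mean zero, and $\sum_au_a^{2k}\le s^k$. Hence

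$$\mathbf E_0(T\phi)^p=u_0^p+\sum_{k=1}^{p/2}\binom p{2k}u_0^{p-2k}\frac{\beta^{2k}}{|A|}\sum_au_a^{2k}\le\sum_{k=0}^{p/2}\binom{p/2}ku_0^{p-2k}s^k=(u_0^2+s)^{p/2}\le\|\phi\|^p.$$

For larger $L$, write $T=T_1\otimes T'$, where $T_1$ acts on the first row $c_1$ of the word. Let $\chi(c_1,x')=(\mathrm{Id}\otimes T')\phi$, with $x'=(x_2,\dots,x_L)$. The case $L=1$, Minkowski's inequality (valid since $p\ge2$), and induction on $L$ give

$$\|T\phi\|_{L^p}\le\big\|\,\|\chi\|_{L^2(c_1)}\big\|_{L^p(x')}\le\big\|\,\|\chi\|_{L^p(x')}\big\|_{L^2(c_1)}\le\|\phi\|.$$

This proves the claim. Finally, Jensen's inequality gives

$$\sum_I2^{|I|}\hat\lambda_U(I)\hat\phi(I)=\mathbf E_0[T\phi\mid U]\le\big(\mathbf E_0[(T\phi)^p\mid U]\big)^{1/p}\le P_0(U)^{-1/p}\|\phi\|.$$

Maximizing over unit vectors $\phi$ proves the lemma. □
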